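\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rit}{\rho_{\mathrm{IT}}}
\newcommand{\rsp}{\rho_{\mathrm{spec}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\title{On the suboptimality of kernel k-means\\ for high-dimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

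\begin{document}
\maketitle

\begin{abstract}
Is the global optimum of kernel k-means information-theoretically optimal? We answer in the negative for mixtures of $k$ Gaussians whose sample size is $\alpha$ times their dimension, whenever $k>4+2\sqrt\alpha$. On an interval of separations above the information-theoretic threshold, every optimal or nearly optimal balanced partition is asymptotically no better than a random guess. This holds for the exponential and Gaussian kernels, and also for the linear kernel, for which k-means is maximum likelihood. The kernel matrix loses no information: for dot-product kernels, sampling from the same objective at a positive temperature attains the threshold exactly. When $k$ is large, there are separations at which 99\% of the points can be clustered correctly while exact k-means performs at chance. The proof constructs a second data distribution that carries no more information than the Gaussian mixture, but on which partitions correlated with the signal have strictly better k-means values.
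\end{abstract}

\section{Introduction}

Kernel k-means partitions a data set so as to maximise the total similarity within clusters. The optimisation is NP-hard, and many relaxations and heuristics have been designed to approach its optimum. They presume that the optimum is the right target. For Gaussian mixtures this looks safe, since with the linear kernel the optimum is the maximum likelihood partition.

A sharp test of this presumption is \emph{partial recovery}, meaning error below that of random guessing, when the sample size $m$ and the dimension $p$ grow with $m/p\to\alpha$. Let $k$ be the number of clusters and $\rho$ their separation. Spectral methods succeed above $\rsp=(k-1)/\sqrt\alpha$ \citep{bbp,paul}. \citet{banks} showed that linear k-means succeeds above $2\sqrt{k\log k/\alpha}+2\log k$, which is far smaller for large $k$. \citet{lesieur} predicted the exact information-theoretic threshold $\rit$, and found it to be below $\rsp$ when $k>4+2\sqrt\alpha$. The formula behind their prediction was proved by \citet{miolane}.

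The study of kernel clustering in this regime began with \citet{couillet}. \citet{vg} asked whether a kernel clustering procedure attains the information-theoretic threshold. They proved that exponential-kernel k-means satisfies the upper bound of \citet{banks}, and raised the case of the Gaussian kernel.

Related results favour exact optimality. Exact k-means is optimal up to constant factors over a wide range of parameters \citep{even}, and its semidefinite relaxation attains the sharp threshold for exact recovery \citep{chenyang}. Maximum likelihood attains the partial recovery threshold in spherical tensor PCA \citep{jlm}. In spin glass terms, the question is whether the ferromagnetic phase boundary below the Nishimori point is vertical or \emph{reentrant}. \citet{pei} studies this alternative rigorously, and proves in particular that the boundary is vertical in the Sherrington--Kirkpatrick model. On the other side, statistical physics calculations find a slight reentrance in Ising models with many-body interactions \citep{zk,nishimori}. We know of no earlier result that decides the question for k-means.

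Our \textbf{main contributions} are as follows.

\noindent\textbf{(1)} Kernel k-means is \textbf{strictly suboptimal} for every $\alpha>0$ and every $k>4+2\sqrt\alpha$. The result covers the linear, exponential and Gaussian kernels, and all near-optimal partitions (Theorem~\ref{thm:main}).

\noindent\textbf{(2)} The failure is \textbf{caused by optimising}. A tempered version of the same objective attains $\rit$ (Theorem~\ref{thm:temp}). For large $k$, almost all labels can be recovered at separations where the optimum is uninformative (Theorem~\ref{thm:large}).

The table shows the outcome for the exponential kernel when $k>4+2\sqrt\alpha$. Its last row is due to \citet{vg}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Separation & Kernel k-means & Tempered kernel k-means\\
\midrule
$\rho<\rit$ & fails & fails, like every method\\
$\rit<\rho<\rit+\delta$ & \textbf{fails} & \textbf{succeeds}\\
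$\rho>2\sqrt{k\log k/\alpha}+2\log k$ & succeeds & succeeds\\
\bottomrule
\end{tabular}
\end{center}

The optimal k-means value is the ground state energy of a spin glass. Our proof never computes it. It only compares its values under different data distributions.

\section{Background and Setting}

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\inner{\cdot}{\cdot}$ for the associated inner product, and $\norm{\cdot}_\op$ for the operator norm. Throughout, $d=k-1$ and $g$ is a standard Gaussian vector in $\R^d$. For a random vector or matrix $X$, $\KL(X)$ is the relative entropy of its law with respect to the standard Gaussian law. Limits are taken as $p\to\infty$ with $m/p\to\alpha$, with $k$ dividing $m$, and with $k,\alpha,\rho$ fixed. Constants $c,C>0$ do not depend on $m$ or $p$.

\textbf{Setting:} We use the model of \citet{banks} and \citet{vg}. Let $e_1,\dots,e_k\in\R^d$ be unit vectors with pairwise inner products $-1/d$, and let $e$ be uniform among them. Then $\E e=0$ and $\E ee^T=I/d$. Let $\Sigma$ be the set of balanced partitions $\sigma:[m]\to[k]$, and let $S_\sigma\in\R^{m\times d}$ have rows $e_{\sigma(i)}$. The true partition $\sigma_*$ is uniform on $\Sigma$, and $S_*=S_{\sigma_*}$. The data points $x_i$ are the rows of
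\[
X=Z+\sqrt\rho\,\Theta,\qquad \Theta=S_*U^T/\sqrt p,
\]
where $\rho>0$, and $Z\in\R^{m\times p}$ and $U\in\R^{p\times d}$ are independent standard Gaussian matrices.

The overlap matrix has entries $\beta_{st}=\frac km|\sigma^{-1}(s)\cap\sigma_*^{-1}(t)|$. The matrix $\Pi_\sigma=\frac dmS_\sigma S_\sigma^T$ is a projection of rank $d$. With $\Pi_*=\Pi_{\sigma_*}$, set
\[
\ov(\sigma)=\norm\beta^2-1=\tr(\Pi_\sigma\Pi_*)=\frac{d^2}{m^2}\norm{S_*^TS_\sigma}^2 .
\]
Let $\err(\sigma)$ be the fraction of misclassified points under the best relabelling. Birkhoff's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:err}
\frac{1+\ov(\sigma)}k\le 1-\err(\sigma)\le\frac1k+\sqrt{\frac{\ov(\sigma)}k}.
\end{equation}
An estimator achieves \emph{partial recovery} if, for some $c>0$, its error is at most $1-1/k-c$ with probability tending to one.

\textbf{Kernel k-means:} Given a kernel matrix $K$, kernel k-means maximises
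\[
\cF(\sigma)=\sum_{i,j:\ \sigma(i)=\sigma(j)}K_{ij}\qquad\text{over }\sigma\in\Sigma .
\]
Differences between values of $\cF$ are on the scale $m$. A \emph{near-maximiser} is any random $\hat\sigma\in\Sigma$ with $\cF(\hat\sigma)\ge\max\cF-o_P(m)$. \emph{Tempered kernel k-means} with parameter $\vartheta$ draws $\sigma\in\Sigma$ with probability proportional to $e^{\vartheta\cF(\sigma)}$.

\textbf{Choice of kernel function:} We call a kernel \emph{regular} if it has one of two forms.
\begin{itemize}
\item Dot-product: $K_{ij}=f(\inner{x_i}{x_j}/p)$, where $f$ is $C^3$ near $0$ and $f'(0)>0$.
\item Radial: $K_{ij}=f(\norm{x_i-x_j}^2/p)$, where $f$ is $C^3$ near $2$ and $f'(2)<0\le f''(2)$.
\end{itemize}
The linear, exponential, Gaussian and Laplace kernels are regular.

\section{Our Results}

Let $\psi(r)=\KL(\sqrt r\,e+g)$, and define
\begin{equation}\label{eq:D}
\cD(\rho)=\max_{0\le q<1}\Big\{\psi(\rho q)+\frac d{2\alpha}\big(q+\log(1-q)\big)\Big\},\qquad
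\rit=\sup\{\rho:\cD(\rho)=0\}.
\end{equation}
This is the threshold predicted by \citet{lesieur}, in the present normalisation. Theorem~\ref{thm:temp} confirms that it is the threshold for partial recovery.

\subsection{Suboptimality of kernel k-means}

\begin{theorem}[\textbf{Suboptimality of kernel k-means}]\label{thm:main}
Suppose that $\rit<\rsp$, which holds whenever $k>4+2\sqrt\alpha$. For every regular kernel there is $\delta>0$ such that, for all $\rho<\rit+\delta$, every near-maximiser $\hat\sigma$ of $\cF$ satisfies
\[
\err(\hat\sigma)\longrightarrow1-1/k\qquad\text{in probability.}
\]
A single $\delta=\delta(k,\alpha)$ works for all regular dot-product kernels.
\end{theorem}

\textbf{Overview of the analysis:} Move one data point within the $d$-dimensional span of the cluster means. The log-likelihood ratio of the data against pure noise responds as a convex function. It is a log-sum-exp, so its curvature decays \emph{at most exponentially}. The k-means value, with a prescribed alignment between fitted and true means, also responds as a convex function. It uses hard assignments, and we show that in a suitable direction its expected curvature decays \emph{at least at a Gaussian rate}.

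We exploit this mismatch by changing the law of the points within that span. We spread mass near the origin and concentrate mass far from it. The second change dominates for the likelihood and the first dominates for k-means. At $\rho=\rit$, the modified data therefore still have relative entropy $o(m)$ with respect to pure noise, and hence no larger a k-means value than pure noise. Yet the aligned solutions have gained an amount of order $m$. Before the change they must have been behind by that amount, and this deficit survives a small increase of $\rho$.

The argument degenerates as the alignment tends to zero. In that range we prove a universality estimate, which replaces the mixture by a Gaussian law with the same covariance. This is where $\rit<\rsp$ is used.

\subsection{Optimality of tempered kernel k-means}

\begin{theorem}[\textbf{Optimality after tempering}]\label{thm:temp}
Let $k\ge2$. If $\rho<\rit$, the error of every estimator tends to $1-1/k$ in probability. If $\rho>\rit$, then for every regular dot-product kernel, tempered kernel k-means with
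\[
\vartheta=\frac{k\rho}{2f'(0)(k-1+\alpha\rho)}
\]
achieves partial recovery.
\end{theorem}

\begin{theorem}[\textbf{Almost full recovery where k-means is at chance}]\label{thm:large}
Fix $\alpha,\varepsilon>0$. For all sufficiently large $k$ and every regular kernel, there is a nonempty open interval of $\rho$ on which both of the following hold.
\begin{itemize}
\item A sample $\sigma$ from the posterior distribution satisfies $\limsup\E\err(\sigma)\le\varepsilon$.
\item Every near-maximiser of $\cF$ has error tending to $1-1/k$ in probability.
\end{itemize}
\end{theorem}

\textbf{Overview of the analysis:} The tempered law agrees with the posterior up to a factor $e^{o(m)}$. Theorem~\ref{thm:temp} and the first assertion of Theorem~\ref{thm:large} are then consequences of the formula of \citet{miolane}, along the lines predicted by \citet{lesieur}. The new phenomenon is Theorem~\ref{thm:main}.

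\textbf{Remark 1:} We do not compute $\delta$. The proof of Theorem~\ref{thm:large} shows that $\rit\sim2\sqrt{k\log k/\alpha}$ as $k\to\infty$. By the upper bound of \citet{vg}, the gap for dot-product kernels is therefore of lower order than $\rit$.

\textbf{Remark 2:} Lemma~\ref{lem:lin} describes the effect of the Gaussian kernel. It acts as the linear kernel on data to which one coordinate of pure noise has been appended. That coordinate comes from the norms of the points.

\section{Proofs}

The lemmas of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Overview of the technical steps:}
\begin{itemize}
\item We linearise the kernel, and split the optimum according to an alignment matrix $M$.
\item We show that every $M\ne0$ is strictly suboptimal at $\rho=\rit$.
\item We show that small $M$ gain nothing over pure noise as long as $\rho<\rsp$.
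\item We conclude that the optimal value is constant on $[0,\rit+\delta]$, which forces the overlap to vanish.
\end{itemize}

\textbf{Notation:} Fix $\varsigma\ge0$, and let $\xi\in\R^m$ be a standard Gaussian vector independent of everything else. Put
\[
H_X(\sigma)=\big(\norm{X^TS_\sigma}^2+\varsigma^2\norm{\xi^TS_\sigma}^2\big)^{1/2},\qquad E_0=\E\max_{\sigma\in\Sigma}H_Z(\sigma).
\]
For a law $\pi$ on $\R^d$ with finite variance, let $T\in\R^{m\times d}$ have i.i.d.\ rows $t_i\sim\pi$. Let $W\in\R^{p\times d}$ be uniformly distributed with orthonormal columns, and set
\[
X_\pi=TW^T+Z(I-WW^T).
\]
We write $\pi_\rho$ for the law of $\sqrt\rho\,e+g$, and identify laws with their densities.

Completing $W$ to an orthonormal basis gives
\[
H_{X_\pi}(\sigma)^2=h(\sigma)^2+\norm{T^TS_\sigma}^2,\qquad h(\sigma)=\norm{\Lambda Y^TS_\sigma}.
\]
Here $Y\in\R^{m\times n}$ is standard Gaussian and independent of $T$, $n=p-d+1$, and $\Lambda=\mathrm{diag}(1,\dots,1,\varsigma)$. For $M\in\R^{d\times d}$ with $\norm M\le1$, define
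\[
\cE_\pi(M)=\E\max_{\sigma\in\Sigma}\Big\{\sqrt{1-\norm M^2}\,h(\sigma)+\sum_{i}\inner{t_i}{Me_{\sigma(i)}}\Big\}.
\]

\textbf{Outline of the proof:} We start with three reductions.

\begin{lemma}[\textbf{Linearisation}]\label{lem:lin}
For every regular kernel there are constants $a>0$ and $\varsigma\ge0$, and a coupling of $X$ with $(X',\xi)$, such that uniformly over $\Sigma$,
\[
\cF(\sigma)=\cF_0+\frac apH_{X'}(\sigma)^2+o_P(m).
\]
Here $\cF_0$ does not depend on $\sigma$, and $X'=Z'+\sqrt\rho\,\Theta$, where $Z'$ is standard Gaussian and $Z'$, $\xi$, $(\sigma_*,U)$ are independent. For dot-product kernels, $X'=X$, $\varsigma=0$ and $a=df'(0)/k$.
\end{lemma}

\begin{lemma}[\textbf{Relative entropy of the planted models}]\label{lem:info}\leavevmode
\begin{enumerate}
\item[(a)] There is a coupling with $\E\norm{X-X_{\pi_\rho}}^2=o(m)$. Both $\KL(X)/m$ and $\KL(X_{\pi_\rho})/m$ tend to $\cD(\rho)$.
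\item[(b)] If $\pi=N(0,vI)$ with $1\le v<1+\alpha^{-1/2}$, then $\KL(X_\pi)=o(m)$.
\item[(c)] The function $\cD$ is continuous and nondecreasing, and $0<\rit<\infty$. If $k>4+2\sqrt\alpha$, then $\rit<\rsp$. Moreover,
\begin{equation}\label{eq:psi}
\frac r2-\log k\le\psi(r)\le\min\Big\{\frac r2,\ \frac{r^2e^r}{2d},\ \Big(\frac r2-\log k\Big)_++\sqrt r+1\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Entropy controls the k-means value}]\label{lem:dec}
We have $cm\le E_0\le Cm$ and $\E\max h=E_0+O(1)$. For every $\pi$,
\[
\E\max_\sigma H_{X_\pi}(\sigma)=\max_{\norm M\le1}\cE_\pi(M)+o(m).
\]
If $\KL(X_\pi)=o(m)$, this quantity is at most $E_0+o(m)$.
\end{lemma}

Define
\[
\Gamma(M,\rho)=\limsup\frac{\cE_{\pi_\rho}(M)-E_0}m .
\]
For bounded $\rho,\rho'$,
\begin{equation}\label{eq:equi}
|\cE_{\pi_\rho}(M)-\cE_{\pi_{\rho'}}(M')|\le Cm\big(\norm{M-M'}^{1/2}+|\sqrt\rho-\sqrt{\rho'}|\big),
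\end{equation}
so $\Gamma$ is continuous. It is also nondecreasing in $\rho$. Indeed, $\cE_{\pi_\rho}(M)$ is convex in $\sqrt\rho$, and by Jensen's inequality it is smallest at $\rho=0$.

\medskip
\textbf{Nonzero alignments at the threshold.} Fix a smooth probability density $\chi$ on $\R^d$ that is positive exactly on the open unit ball. For $r\ge1$ and $t_\circ\in\R^d$, put
\begin{equation}\label{eq:omega}
\begin{gathered}
\chi_0(t)=r^{-d}\chi(t/r),\qquad\chi_1(t)=\chi(t-t_\circ),\\
A=2e^{2\sqrt\rho\,(r+\norm{t_\circ}+1)},\qquad \omega=\Delta(\chi_0-A\chi_1),
\end{gathered}
\end{equation}
where $\Delta$ is the Laplacian. The function $\omega$ is bounded, has compact support, and is orthogonal to all affine functions. For small $\varepsilon>0$ we have $\varepsilon|\omega|\le\pi_\rho$, so $\pi_\rho+\varepsilon\omega$ is a probability density.

\begin{lemma}[\textbf{The perturbation adds no information}]\label{lem:less}
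For every $\rho,r,t_\circ$ there is $\varepsilon_0>0$ such that
\[
\KL(X_{\pi_\rho+\varepsilon\omega})\le\KL(X_{\pi_\rho})
\]
for all $0<\varepsilon\le\varepsilon_0$, all $m$, and all $p\ge d$.
\end{lemma}

\begin{lemma}[\textbf{The perturbation helps k-means}]\label{lem:gain}
For every $\rho$ and every $M\ne0$ there are $r$, $t_\circ$ and $c>0$ such that, for all $\varepsilon>0$ with $\varepsilon|\omega|\le\pi_\rho$,
\[
\cE_{\pi_\rho+\varepsilon\omega}(M)\ge\cE_{\pi_\rho}(M)+c\varepsilon m .
\]
\end{lemma}

Take $\rho=\rit$ and $M\ne0$. Choose $\omega$ by Lemma~\ref{lem:gain}, and then a fixed small $\varepsilon$. Since $\cD(\rit)=0$, Lemmas~\ref{lem:info} and~\ref{lem:less} give $\KL(X_{\pi_\rho+\varepsilon\omega})=o(m)$. By Lemma~\ref{lem:dec},
\[
\cE_{\pi_\rho}(M)+c\varepsilon m\le\cE_{\pi_\rho+\varepsilon\omega}(M)\le E_0+o(m).
\]
Therefore
\begin{equation}\label{eq:large}
\Gamma(M,\rit)<0\qquad\text{for all }M\ne0 .
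\end{equation}

\textbf{Small alignments below the spectral threshold.} For $B\in\R^{d\times d}$, let
\[
\cG_\pi(B)=\E\max_\sigma\{h(\sigma)+\inner{TB}{S_\sigma}\},\qquad\cG=\cG_{N(0,I)}.
\]
If $M=B/\sqrt{1+\norm B^2}$, then $\cE_\pi(M)=\cG_\pi(B)/\sqrt{1+\norm B^2}$. Lemmas~\ref{lem:info}(b) and~\ref{lem:dec} thus give, for each $B$,
\begin{equation}\label{eq:gauss}
\cG(B)\le E_0\sqrt{1+\norm B^2/v'}+o(m)\qquad\text{if }1\le v'<1+\alpha^{-1/2}.
\end{equation}
The law $\pi_\rho$ is centred and has covariance $vI$, where $v=1+\rho/d$.

\begin{lemma}[\textbf{Universality in a weak field}]\label{lem:univ}
There are $b_0,C>0$, depending only on $k,\alpha,\rho,\varsigma$, such that for each $B$ with $\norm B\le b_0$,
\[
|\cG_{\pi_\rho}(B)-\cG(\sqrt v\,B)|\le C\norm B^{2.01}m+o(m).
\]
\end{lemma}

Fix $\rho_1\in(\rit,\rsp)$ and put $v=1+\rho_1/d$. Since $\rho_1<\rsp$, we can choose $v'\in(v,1+\alpha^{-1/2})$. With $b=\norm B\le b_0$, Lemma~\ref{lem:univ} and \eqref{eq:gauss} give
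\[
\cE_{\pi_{\rho_1}}(M)\le E_0\Big(\frac{1+vb^2/v'}{1+b^2}\Big)^{1/2}+Cb^{2.01}m+o(m)\le E_0-(cb^2-Cb^{2.01})m+o(m).
\]
Hence there is $\kappa>0$ such that
\begin{equation}\label{eq:small}
\Gamma(M,\rho)\le0\qquad\text{for all }\norm M\le\kappa\text{ and }\rho\le\rho_1 .
\end{equation}

\textbf{From the value to the overlap.} The set $\{\kappa\le\norm M\le1\}$ is compact. By \eqref{eq:large}, \eqref{eq:small} and continuity, there is $\rho_2=\rit+\delta\in(\rit,\rho_1]$ with $\Gamma(M,\rho_2)\le0$ for all $M$. Lemma~\ref{lem:dec}, \eqref{eq:equi} and the coupling of Lemma~\ref{lem:info}(a) now give
\[
\E\max_\sigma H_{Z+\sqrt{\rho_2}\,\Theta}(\sigma)\le E_0+o(m).
\]
The function $s\mapsto\E\max H_{Z+s\Theta}$ is convex, equals $E_0$ at $s=0$, and is at least $E_0$ by Jensen's inequality. Given $\sigma_*$, the maximum is a $C\sqrt m$-Lipschitz function of $(Z,U,\xi)$, and its law does not depend on $\sigma_*$. Therefore
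\begin{equation}\label{eq:flat}
\max_\sigma H_{Z+s\Theta}(\sigma)=E_0+o_P(m)\qquad\text{for each }s\in[0,\sqrt{\rho_2}].
\end{equation}

Let $s_1=\sqrt\rho<s_2=\sqrt{\rho_2}$, and let $\hat\sigma$ be a near-maximiser at separation $\rho$. With $Z'$ from Lemma~\ref{lem:lin}, set $Q(s)=H_{Z'+s\Theta}(\hat\sigma)^2$. This is a quadratic polynomial in $s$, so
\[
s_1(s_2-s_1)\norm{\Theta^TS_{\hat\sigma}}^2=\Big(1-\frac{s_1}{s_2}\Big)Q(0)+\frac{s_1}{s_2}Q(s_2)-Q(s_1).
\]
By \eqref{eq:flat}, both $Q(0)$ and $Q(s_2)$ are at most $E_0^2+o_P(m^2)$. By Lemma~\ref{lem:lin} and \eqref{eq:flat}, $Q(s_1)=E_0^2+o_P(m^2)$. Thus $\norm{\Theta^TS_{\hat\sigma}}^2=o_P(m^2)$. Since $U^TU/p\to I$, this means that $\ov(\hat\sigma)\to0$ in probability, and \eqref{eq:err} gives the claim. The number $\delta$ depends on the kernel only through $\varsigma$. \qed

\subsection{Proof of Theorem \ref{thm:temp}}

\textbf{Notation:} Put $\theta=\rho m/(pd)$. Given $\sigma_*=\sigma$, the columns of $X$ are i.i.d.\ $N(0,I+\theta\Pi_\sigma)$. Their likelihood ratio against pure noise is
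\[
L_\sigma=(1+\theta)^{-pd/2}\exp\Big(\frac{\rho\,\norm{X^TS_\sigma}^2}{2p(1+\theta)}\Big).
\]
Let $L$ be the average of $L_\sigma$ over $\Sigma$, and let $\bar\Pi=\E[\Pi_*\mid X]$. Then
\begin{equation}\label{eq:immse}
\nabla\log L=\sqrt\rho\,\E[\Theta\mid X]=\frac\theta{1+\theta}\bar\Pi X,\qquad
\frac{\mathrm d}{\mathrm d\rho}\KL(X)=\frac12\E\norm{\E[\Theta\mid X]}^2 .
\end{equation}
The last identity is the I-MMSE relation \citep{guo}. Its right side is nondecreasing in $\rho$.

\textbf{Above the threshold.} The law of $\log L$ does not depend on $\sigma_*$, and its mean is $m\cD(\rho)+o(m)$. Since $\norm{\bar\Pi X}^2\le d\norm X_\op^2$, the Gaussian Poincar\'e inequality shows that its variance is $O(m)$. If $\ov(\sigma)\le\varepsilon$ and $\theta^2\varepsilon\le1/2$, a Gaussian integral gives
\[
\E[L_\sigma\mid\sigma_*]=\det(I-\theta^2\Pi_\sigma\Pi_*)^{-p/2}\le e^{\theta^2\varepsilon p}.
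\]
We have $\cD(\rho)>0$. For small $\varepsilon$, Markov's inequality therefore shows that the posterior mass of $\{\ov\le\varepsilon\}$ is at most $e^{-cm}$, with probability tending to one.

By Lemma~\ref{lem:lin} and the choice of $\vartheta$, the difference $\vartheta\cF(\sigma)-\log L_\sigma$ is constant on $\Sigma$ up to $o_P(m)$. So the tempered law also gives vanishing mass to $\{\ov\le\varepsilon\}$. Partial recovery follows from \eqref{eq:err}.

\textbf{Below the threshold.} Since $\KL(X)=o(m)$ at $\rit$, \eqref{eq:immse} gives $\E\norm{\E[\Theta\mid X]}^2=o(m)$, uniformly on compact subsets of $(0,\rit)$. Append to $X$ a new column $x=z+\sqrt{\rho/p}\,S_*g$. The result is the same model in dimension $p+1$, with separation $\rho(1+1/p)$. By symmetry among the columns, $\E\norm{\E[x-z\mid X,x]}^2=o(1)$. Also,
\[
\E\inner{x-z}{\bar\Pi x}=\theta\,\E\norm{\bar\Pi}^2,\qquad\E\norm{\bar\Pi x}^2\le(1+\theta)d .
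\]
The Cauchy--Schwarz inequality gives $\E\norm{\bar\Pi}^2\to0$. For any estimator $\hat\sigma$ it follows that $\E\ov(\hat\sigma)=\E\tr(\Pi_{\hat\sigma}\bar\Pi)\to0$, and \eqref{eq:err} applies. \qed

\subsection{Proof of Theorem \ref{thm:large}}

Take $\rit<\rho'<\rho<\rit+\min(\delta,1)$. The second assertion is Theorem~\ref{thm:main}. In the proof of the first, $o(1)$ and $\sim$ refer to $k\to\infty$, taken after $p\to\infty$.

Evaluating \eqref{eq:D} at $\rho q=4\log k$ and using the lower bound in \eqref{eq:psi} gives $\rit^2\le(4+o(1))k\log k/\alpha$. Now let $q$ attain the maximum in \eqref{eq:D} at $\rho'$, and put $r=\rho'q$. Since $\cD(\rho')>0$,
\begin{equation}\label{eq:r}
\psi(r)>\frac{d\,r^2}{4\alpha\rho'^2}\ge\frac{r^2}{(16+o(1))\log k}.
\end{equation}
Write $r=x\log k$. The first two upper bounds in \eqref{eq:psi} force $1-o(1)\le x\le8+o(1)$. The third then gives $(x/2-1)_+\ge x^2/16-o(1)$, so $x\to4$.

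It follows that $\psi(r)\sim\log k$, and \eqref{eq:r} gives $\rho'^2\sim4k\log k/\alpha$. Hence $q\sim\theta\to0$. By \eqref{eq:psi} and the convexity of $\psi$ on $[3\log k,r]$, we also have $\psi'(r)\ge1/2-o(1)$.

Using $q$ as a trial point at $\rho$ gives $\cD(\rho)-\cD(\rho')\ge(\rho-\rho')q\psi'(r)$. By \eqref{eq:immse}, $\E\norm{\E[\Theta\mid X]}^2\ge(1-o(1))\theta m$, and so $\E\norm{\bar\Pi X}^2\ge(1-o(1))pd$. On the other hand, $\E\norm{\Pi_*X}^2=(1+\theta)pd$. A posterior sample $\sigma$ therefore satisfies
\[
\E\norm{(\Pi_\sigma-\Pi_*)X}^2=2\big(\E\norm{\Pi_*X}^2-\E\norm{\bar\Pi X}^2\big)=o(pd).
\]

Condition on $\sigma_*$ and fix $\tau\in\Sigma$. The variable $\norm{(\Pi_\tau-\Pi_*)X}$ is a $\sqrt{1+\theta}$-Lipschitz function of a standard Gaussian matrix, and its mean square is at least $p\norm{\Pi_\tau-\Pi_*}^2$. Take a union bound over at most $k^m$ partitions. With probability tending to one,
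\[
\sqrt p\,\norm{\Pi_\tau-\Pi_*}\le\norm{(\Pi_\tau-\Pi_*)X}+3\sqrt{m\log k}\qquad\text{for all }\tau\in\Sigma .
\]
Hence $2\E(d-\ov(\sigma))=\E\norm{\Pi_\sigma-\Pi_*}^2=o(d)$. By \eqref{eq:err}, $\E\err(\sigma)=o(1)$. \qed

\section{Discussion}

Whenever clustering is possible below the spectral threshold, exact kernel k-means misses part of the region where it is possible. More computation does not repair this, and neither does another regular kernel. The obstruction is the hard assignment of points to clusters, which cannot reproduce the exponential tails of the posterior. The optimum of the k-means objective should therefore not be used as a stand-in for the information-theoretic limit.

Several questions remain. Our argument does not decide whether k-means is optimal when $\rit=\rsp$, as for two clusters. The result of \citet{pei} suggests that it is optimal for $k=2$. Like \citet{vg}, we have treated balanced partitions only. We have also not treated kernels that vary on the scale $\inner{x_i}{x_j}\asymp\sqrt p$. Finally, it would be interesting to know the size of the gap.

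\begin{thebibliography}{99}\small
\bibitem[Bach(2010)]{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem[Baik et al.(2005)]{bbp} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[Banks et al.(2018)]{banks} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem[Chatterjee(2006)]{chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem[Chen and Yang(2021)]{chenyang} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem[Couillet and Benaych-Georges(2016)]{couillet} R.~Couillet and F.~Benaych-Georges. Kernel spectral clustering of large dimensional data. \emph{Electron. J. Stat.} 10, 2016.
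\bibitem[Diakonikolas et al.(2017)]{dks} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[El Karoui(2010)]{elkaroui} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem[Even et al.(2024)]{even} B.~Even, C.~Giraud and N.~Verzelen. Computation-information gap in high-dimensional clustering. \emph{COLT}, 2024.
\bibitem[Guo et al.(2005)]{guo} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem[Jagannath et al.(2020)]{jlm} A.~Jagannath, P.~Lopatto and L.~Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem[Lesieur et al.(2016)]{lesieur} T.~Lesieur, C.~De Bacco, J.~Banks, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918, 2016.
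\bibitem[Miolane(2017)]{miolane} L.~Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
\bibitem[Nishimori(2026)]{nishimori} H.~Nishimori. Reentrance and temperature chaos in the $p$-spin Ising spin glass. arXiv:2608.23904, 2026.
\bibitem[Paul(2007)]{paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.
\bibitem[Pei(2026)]{pei} Y.~R.~Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479, 2026.
\bibitem[Vankadara and Ghoshdastidar(2019)]{vg} L.~C.~Vankadara and D.~Ghoshdastidar. On the optimality of kernels for high-dimensional clustering. arXiv:1912.00458, 2019.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zdeborov\'a and Krzakala(2010)]{zk} L.~Zdeborov\'a and F.~Krzakala. Generalization of the cavity method for adiabatic evolution of Gibbs states. \emph{Phys. Rev. B} 81, 2010.
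\end{thebibliography}

\appendix

\section{Useful results}

The first result is Theorem~2 of \citet{miolane} for a Gaussian factor $U$, after eliminating one of its two order parameters.

\begin{proposition}[\textbf{Limit of the relative entropy}]\label{prop:miolane}
Let $V\in\R^{m\times d}$ have i.i.d.\ rows distributed as a centred vector $w$ with finite, invertible covariance. For $R\succeq0$, let $\psi_w(R)=\KL(R^{1/2}w+g)$. Then $\frac1m\KL(Z+\sqrt{\lambda/p}\,VU^T)$ converges to the supremum of
\[
\Phi(Q)=\psi_w(\lambda Q)+\frac1{2\alpha}\tr\big(Q+\log(I-Q)\big)
\]
over the points $0\preceq Q\prec I$ at which $\nabla\Phi(Q)=0$. Here $\nabla\psi_w(R)=\frac12\E\bar w\bar w^T$, where $\bar w=\E[w\mid R^{1/2}w+g]$.
\end{proposition}

The second is the case $f(x)=x^2$ of Theorem~2.1 in \citet{elkaroui}.

\begin{proposition}[\textbf{Squared inner products}]\label{prop:ek}
Let $z_i$ be the rows of $Z$. The matrix with zero diagonal and off-diagonal entries $\inner{z_i}{z_j}^2/p^2-1/p$ has operator norm $o_P(1)$.
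\end{proposition}

\begin{proposition}[\textbf{Sudakov's inequality} \citep{vershynin}]\label{prop:sud}
If $N$ points $a_j$ of a Euclidean space have pairwise distances at least $s$, and $G$ is standard Gaussian, then $\E\max_j\inner G{a_j}\ge cs\sqrt{\log N}$ for a universal $c>0$.
\end{proposition}

We also use Gaussian concentration, the Gaussian Poincar\'e inequality and the Efron--Stein inequality.

\section{Proofs of lemmas}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Up to a term that does not depend on $\sigma$, we have $\cF(\sigma)=\frac dk\inner K{S_\sigma S_\sigma^T}$. The matrix $S_\sigma S_\sigma^T$ has unit diagonal, annihilates $\mathbf1$, and has nuclear norm $m$. We may therefore discard from $K$ any diagonal matrix, any matrix $w\mathbf1^T+\mathbf1w^T$, and any matrix of operator norm $o_P(1)$.

Put $g_{ij}=\inner{x_i}{x_j}/p$ for $i\ne j$, and $a_i=\norm{x_i}^2/p-1$. These are uniformly $O_P(\sqrt{\log p/p})$. Third-order Taylor remainders thus have operator norm $O_P(m(\log p/p)^{3/2})=o_P(1)$. Also, $\inner{x_i}{x_j}=\inner{z_i}{z_j}+O_P(\sqrt{\log p})$ uniformly. So $g_{ij}^2-\inner{z_i}{z_j}^2/p^2=O_P(p^{-3/2}\log p)$, and by Proposition~\ref{prop:ek} the matrix $(g_{ij}^2)$ can be discarded. A dot-product kernel thereby reduces to $f'(0)XX^T/p$.

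For a radial kernel, expand $f(2+a_i+a_j-2g_{ij})$. The matrix $((a_i+a_j)g_{ij})$ has operator norm $O_P(\max|a_i|)=o_P(1)$. What remains has entries
\[
\frac{2|f'(2)|}p\inner{x_i}{x_j}+f''(2)\,a_ia_j .
\]
Let $\xi_i$ be the increasing function of $\norm{z_i}$ that has a standard Gaussian law. By the central limit theorem and convergence of second moments, $\sum_i(\sqrt{p/2}\,a_i-\xi_i)^2=o_P(m)$.

Obtain $Z'$ from $Z$ by keeping the direction of each row and resampling its norm. Then $Z'$ is standard Gaussian and independent of $\xi$, and $\norm{Z-Z'}_\op=o_P(\sqrt m)$. The lemma follows with $a=2d|f'(2)|/k$ and $\varsigma^2=f''(2)/|f'(2)|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:info}}]
Let $A_0,A_1$ be two of the random signal matrices below, coupled independently of $Z$, and let $A_s=(1-s)A_0+sA_1$. Differentiation gives
\[
\frac{\mathrm d}{\mathrm ds}\KL(Z+A_s)=\E\inner{A_1-A_0}{\E[A_s\mid Z+A_s]} .
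\]
So if $\E\norm{A_0}^2=O(m)$ and $\E\norm{A_1-A_0}^2=o(m)$, the two relative entropies differ by $o(m)$.

Independent uniform labels can be coupled to $\sigma_*$ with $O(\sqrt m)$ expected disagreements. The polar decomposition $U/\sqrt p=W(U^TU/p)^{1/2}$ gives $\E\norm{U/\sqrt p-W}^2=O(1/p)$. This proves the coupling in (a). It also reduces the limits in (a) and (b) to Proposition~\ref{prop:miolane}.

For (b), take $w$ standard Gaussian and $\lambda=v-1$. Then $\psi_w(R)=\frac12\tr(R-\log(I+R))\le\frac14\tr R^2$. Hence $\Phi(Q)\le\frac14(\lambda^2-1/\alpha)\tr Q^2\le0$.

For (a), take $w=e$ and $\lambda=\rho$. By data processing, $\nabla\psi_e$ is monotone in the semidefinite order. The symmetric group acts irreducibly on $\R^d$, so $\nabla\psi_e(sI)=\psi'(s)I/d$. Let $R$ have eigenvalues $r_j$, and let $P_s$ be its spectral projection onto eigenvalues larger than $s$. Integrating along the path $s\mapsto\min(R,s)\preceq sI$ gives
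\[
\psi_e(R)=\int_0^\infty\tr\big(P_s\nabla\psi_e(\min(R,s))\big)\,\mathrm ds\le\frac1d\sum_{j=1}^d\psi(r_j).
\]
Therefore $\Phi\le\cD(\rho)$. Conversely, a maximiser $q$ in \eqref{eq:D} gives a critical point $qI$ with $\Phi(qI)=\cD(\rho)$.

For (c), $\psi$ is convex, nondecreasing and Lipschitz, so $\cD$ is continuous and nondecreasing. The mutual information of $e$ and $\sqrt r\,e+g$ equals $r/2-\psi(r)$ and lies in $[0,\log k]$. Let $\ell$ be the density of $\pi_r$ relative to $N(0,I)$, and let $e'$ be an independent copy of $e$. Then $\E\ell(g)^2=\E\exp(r\inner e{e'})$, and the first three moments of $\inner e{e'}$ are $0$, $1/d$ and $(d-1)/d^2$. Thus $\psi(r)\le\E\ell(g)^2-1\le r^2e^r/(2d)$. Next,
\[
\psi(r)=\E\log\frac1k\sum_s\exp\big(\sqrt r\inner{e_s}g+r\inner{e_s}{e_1}-r/2\big).
\]
Inside the logarithm, the terms with $s\ne1$ have total mean at most $1$. The inequality $\log(x+y)\le(\log x)_++\log(1+y)$ gives the last bound in \eqref{eq:psi}. These bounds imply $0<\rit<\infty$.

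Finally, as $r\to0$ we have $\ell(g)-1=\frac r{2d}(\norm g^2-d)+O(r^{3/2})$ in $L^4$. Hence
\[
\psi(r)=\tfrac12\E(\ell-1)^2-\tfrac16\E(\ell-1)^3+O(r^4)=\frac{r^2}{4d}+\frac{(d-3)r^3}{12d^2}+o(r^3).
\]
At $\rho=\rsp$, the expression maximised in \eqref{eq:D} is
\[
\frac d{12\alpha^{3/2}}\big(k-4-2\sqrt\alpha\big)q^3+o(q^3).
\]
This recovers the criterion of \citet{lesieur}. If $k>4+2\sqrt\alpha$, then $\cD(\rsp)>0$, and continuity gives $\rit<\rsp$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dec}}]
A single partition gives $E_0\ge cm$, and the operator norm of $Z$ gives $E_0\le Cm$. Under pure noise, $h$ is obtained from $H_Z$ by deleting $d$ columns. So $H_Z\ge h\ge h^2/H_Z$. Evaluating at a maximiser of $H_Z$ and using exchangeability of the columns gives $E_0\ge\E\max h\ge(1-d/p)E_0$.

By Cauchy--Schwarz,
\[
H_{X_\pi}(\sigma)=\max_{\norm M\le1}\Big\{\sqrt{1-\norm M^2}\,h(\sigma)+\inner{TM}{S_\sigma}\Big\}.
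\]
For fixed $M$, the maximum over $\sigma$ of the expression in braces has variance $O(m)$, by the Poincar\'e and Efron--Stein inequalities. Changing $M$ to $M'$ changes it by at most $C\norm{M-M'}^{1/2}(\max h+\sqrt m\norm T)$. A finite net in $M$ gives the stated identity.

The function $F(X)=\E_\xi\max_\sigma H_X(\sigma)$ is $\sqrt m$-Lipschitz. The variational formula for relative entropy and Gaussian concentration give
\[
s\,(\E F(X_\pi)-E_0)\le\KL(X_\pi)+s^2m/2\qquad\text{for all }s>0.
\]
Hence $\E F(X_\pi)\le E_0+\sqrt{2m\KL(X_\pi)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:less}}]
The laws of $X_\pi$ are hidden-subspace models of the kind used by \citet{dks}. Let $\gamma$ denote the standard Gaussian density, and let
\[
\ell(t)=\frac{\pi_\rho(t)}{\gamma(t)}=\frac1k\sum_se^{\sqrt\rho\inner{e_s}t-\rho/2}\ge e^{-\rho/2}.
\]
We change the laws of the rows of $T$ one at a time. At the step for row $i$, let $\nu$ be the conditional law of $W$ given the other data points. It does not depend on the law of $t_i$. Relative to $\gamma$, the conditional density of $x_i$ changes from $f_0$ to $f_0+\varepsilon f_1$, where
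\[
f_0(x)=\int\ell(W^Tx)\,\nu(\mathrm dW),\qquad f_1(x)=\int\frac\omega\gamma(W^Tx)\,\nu(\mathrm dW).
\]
By the chain rule, it suffices to show that the relative entropy of this conditional law does not increase, for any $\nu$. Since $\log(1+x)\le x$ and $\int f_1\,\mathrm d\gamma=0$, the increase is at most
\begin{equation}\label{eq:incr}
\varepsilon\int f_1\log f_0\,\mathrm d\gamma+\varepsilon^2e^{\rho/2}\int f_1^2\,\mathrm d\gamma .
\end{equation}
Put $q_\nu=\iint\norm{W^TW'}^2\nu(\mathrm dW)\nu(\mathrm dW')$. The constants below do not depend on $\nu$ or $p$.

\emph{The second term.} The function $\omega/\gamma\in L^2(\gamma)$ has no Hermite components of degree $0$ or $1$. Under $\gamma$, the vectors $W^Tx$ and $W'^Tx$ are standard Gaussian with cross-covariance $W^TW'$. Expanding in Hermite polynomials in the singular bases of this matrix gives
\[
\Big|\int\frac\omega\gamma(W^Tx)\,\frac\omega\gamma(W'^Tx)\,\mathrm d\gamma\Big|\le\norm{W^TW'}_\op^2\,\norm{\omega/\gamma}_{L^2(\gamma)}^2 .
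\]
Hence $\int f_1^2\,\mathrm d\gamma\le Cq_\nu$.

\emph{The first term.} Given $W$, write $x=Wt+y$, where $y$ is standard Gaussian on the orthogonal complement of the columns of $W$. Put $F(t)=\log f_0(Wt+y)$. Then
\[
\int f_1\log f_0\,\mathrm d\gamma=\int\nu(\mathrm dW)\,\E_y\int(\chi_0-A\chi_1)\,\Delta F\,\mathrm dt .
\]
Now $\Delta F(t)$ is $\rho$ times the total variance of $W^TW'e_s$, when $(W',s)$ has law proportional to $\nu(\mathrm dW')e^{\sqrt\rho\inner{W'e_s}x}$. Moving from $t$ to $t'$ multiplies this law by a density that is at least $e^{-2\sqrt\rho\norm{t-t'}}$. A variance is a minimum of mean squared distances, so
\[
\Delta F(t')\ge e^{-2\sqrt\rho\norm{t-t'}}\Delta F(t).
\]
This is the self-concordance property of log-sum-exp functions \citep{bach}. By the choice of $A$ in \eqref{eq:omega},
\[
\int(\chi_0-A\chi_1)\,\Delta F\le-\int\chi_0\,\Delta F .
\]

To bound $\Delta F$ from below, condition on $W'$. Each label $s$ then has probability at least $k^{-1}e^{-2\sqrt\rho\norm{W'^Tx}}$. For a uniform label, the total variance of $W^TW'e_s$ is $\norm{W^TW'}^2/d$. The marginal of $W'$ has density at least $e^{-\rho/2}/f_0(x)$ relative to $\nu$. Therefore
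\[
\Delta F(t)\ge c\int\norm{W^TW'}^2\exp\big(-2\sqrt\rho\norm{W'^Tx}-\log f_0(x)\big)\,\nu(\mathrm dW').
\]
For $\norm t\le r$ we have $\E_y\norm{W'^Tx}\le r+\sqrt d$ and $\E_y\log f_0\le\log\E_yf_0\le\sqrt\rho\,r$. By Jensen's inequality, the mean over $y$ of the exponential is bounded below by a positive constant. Thus $\int f_1\log f_0\,\mathrm d\gamma\le-cq_\nu$.

It follows that \eqref{eq:incr} is at most $(-c\varepsilon+C\varepsilon^2)q_\nu$, which is nonpositive for small $\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gain}}]
Again we change one row at a time. At the step for row $i$, every other $t_j$ has density at most $2\pi_\rho$. So the $t_j$ have sub-Gaussian tails, with constants that do not depend on $r,t_\circ,\varepsilon$.

Put $b_a=Me_a$, so that $\norm{b_a}\le1$. As a function of $t=t_i$, the maximum defining $\cE$ is
\[
\phi_u(t)=\max_{a\in[k]}\{u_a+\inner t{b_a}\},\qquad
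u_a=\max_{\sigma:\,\sigma(i)=a}\Big\{\sqrt{1-\norm M^2}\,h(\sigma)+\sum_{j\ne i}\inner{t_j}{b_{\sigma(j)}}\Big\}.
\]
The vector $u$ is independent of $t_i$. The step therefore changes the expected maximum by $\varepsilon\,\E\int\phi_u\omega$. We will choose $r$ and $t_\circ$ so that $\E\int\phi_u\omega\ge c$ at every step.

\emph{Tails of $u$.} Fix labels $a\ne a'$. For $j\ne i$, let
\[
u^j_{aa'}=\max_{\sigma:\,\sigma(i)=a,\ \sigma(j)=a'}\Big\{\sqrt{1-\norm M^2}\,h(\sigma)+\sum_{l\ne i,j}\inner{t_l}{b_{\sigma(l)}}\Big\},\qquad D_j=u^j_{aa'}-u^j_{a'a}.
\]
As a function of rows $i$ and $j$ of $Y$, the variable $D_j$ is $C$-Lipschitz, and it changes sign when the two rows are exchanged. Conditionally on everything else it is thus centred, and $\Pr(D_j>s)\le e^{-cs^2}$.

A partition attaining $u_a$ gives the label $a'$ to exactly $m/k$ points $j$. For each of them,
\[
u_a=u^j_{aa'}+\inner{t_j}{b_{a'}},\qquad u_{a'}\ge u^j_{a'a}+\inner{t_j}{b_a},
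\]
so $u_a-u_{a'}\le D_j+2\norm{t_j}$. Hence
\[
\mathbf1\{u_a-u_{a'}>s\}\le\frac km\sum_{j\ne i}\mathbf1\{D_j+2\norm{t_j}>s\}.
\]
Write $\osc u=\max_au_a-\min_au_a$. Taking expectations gives
\begin{equation}\label{eq:osc}
\Pr(\osc u>s)\le Ce^{-cs^2}.
\end{equation}

\emph{Choice of $r$.} The vectors $b_a$ sum to zero and are not all zero. So $\phi_0(t)=\max_a\inner t{b_a}$ is convex, positively homogeneous and not linear. Consequently $c_1=\int\phi_0\,\Delta\chi>0$. By scaling,
\[
\int\phi_u\,\Delta\chi_0=\frac1r\int\phi_{u/r}\,\Delta\chi\ge\frac1r\Big(c_1-\frac{\osc u}r\int|\Delta\chi|\Big).
\]
By \eqref{eq:osc}, we can fix $r$ so that $\E\int\phi_u\,\Delta\chi_0\ge c_1/(2r)$.

\emph{Choice of $t_\circ$.} Let $b_*$ be a vector of largest norm among the $b_a$, and put $t_\circ=\tau b_*/\norm{b_*}$. There is $c_2>0$ such that $\inner t{b_*-b_a}\ge c_2\tau-2$ whenever $\norm{t-t_\circ}\le1$ and $b_a\ne b_*$. If $\osc u<c_2\tau-2$, then $\phi_u$ is affine on this ball, and $\int\phi_u\,\Delta\chi_1=0$. In all cases $\phi_u$ is $1$-Lipschitz, so $\int\phi_u\,\Delta\chi_1\le\int\norm{\nabla\chi}$. By \eqref{eq:osc},
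\[
\E\int\phi_u\omega\ge\frac{c_1}{2r}-Ce^{2\sqrt\rho\,(r+\tau+1)}e^{-c\tau^2}.
\]
For a large fixed $\tau$, this is at least $c_1/(4r)$. Summing over the $m$ steps proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:univ}}]
We use Lindeberg's method on a soft maximum \citep{chatterjee}. A soft maximum over all partitions is too crude to give an error $o(\norm B^2)m$. We instead take it over a small number of cells, and use part of the noise to smooth within each cell.

We may assume $B\ne0$. Set
\[
b=\norm B,\qquad\eta=b^{0.9},\qquad\lambda=b^{-0.3}.
\]
Constants in this proof do not depend on $B$. We take $b$ small and then $m$ large. Let $\pi^0=\pi_\rho$, $\pi^1=N(0,vI)$ and $\pi^s=(1-s)\pi^0+s\pi^1$. These laws are centred, uniformly sub-Gaussian, and have the same covariance.

We have $h(\sigma)=\max_u\inner Y{S_\sigma u^T}$, where $u$ ranges over $\{\Lambda w:w\in\R^{n\times d},\ \norm w\le1\}$. Write $Y=\sqrt{1-\eta^2}\,Y_1+\eta Y_2$ with independent standard Gaussian matrices, and put
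\[
J(\sigma,u)=\sqrt{1-\eta^2}\inner{Y_1}{S_\sigma u^T},\qquad V(\sigma,u)=\eta\inner{Y_2}{S_\sigma u^T}+\inner{TB}{S_\sigma}.
\]
Let $J_*=\max J$, and let $\E'$ denote expectation given $Y_1$. We must compare $\E\max(J+V)$ under $\pi^0$ and $\pi^1$.

\emph{Step 1: restriction to a level set.} The conditional expectation of $g$ given $\arg\max_a\inner g{e_a}$ is distributed as a positive multiple of $e$. It follows that, for $t\sim\pi^s$, the vector $2B^Tt$ is dominated by $C_0\eta g$ in the convex order. With $G\in\R^{m\times d}$ standard Gaussian,
\[
\E'\max(J+2V)\le\bar J:=\E'\max\big\{J+2\eta\inner{Y_2}{S_\sigma u^T}+C_0\eta\inner G{S_\sigma}\big\}.
\]
By \eqref{eq:gauss} with $v'=1$,
\[
\E\bar J=\sqrt{1+3\eta^2}\;\cG\big(C_0\eta I/\sqrt{1+3\eta^2}\big)\le E_0+C\eta^2m .
\]
By Lemma~\ref{lem:dec}, $\E J_*=\sqrt{1-\eta^2}\,E_0+O(1)$. Both $\bar J$ and $J_*$ are $C\sqrt m$-Lipschitz in $Y_1$. Let $\tilde Y_1$ be $Y_1$ without its last column. With probability tending to one,
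\begin{equation}\label{eq:good}
\bar J\le J_*+C_1\eta^2m,\qquad\norm{Y_1}_\op\le C\sqrt m,\qquad\min_\sigma s_{\min}(\tilde Y_1^TS_\sigma)\ge cm,
\end{equation}
where $s_{\min}$ is the smallest singular value. For the last bound, fix $\sigma$ and a unit vector $w\in\R^d$. Then $\Pr(\norm{\tilde Y_1^TS_\sigma w}\le2cm)\le(Cc)^{n-1}$. For small $c$, this survives a union bound over $k^m$ partitions and a fixed finite net in $w$.

The complement of \eqref{eq:good} contributes $o(m)$ to the expectations, by Cauchy--Schwarz. From now on, fix $Y_1$ satisfying \eqref{eq:good}, and let
\[
\cT=\{(\sigma,u):J(\sigma,u)\ge J_*-2C_1\eta^2m\}.
\]
At a maximiser of $J+V$ we have $J\ge2\max(J+V)-\max(J+2V)$. The right side has conditional variance $O(m)$, and its conditional mean is at least $2J_*-\bar J\ge J_*-C_1\eta^2m$. So the maximiser lies in $\cT$ with probability tending to one, and
\[
\E'\max(J+V)=\E'\max_\cT(J+V)+o(m).
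\]

\emph{Step 2: cells.} By \eqref{eq:good} and Jensen's inequality in $Y_2$, we have $\E'\max_\cT\inner G{S_\sigma}\le C\eta m$. Fix a small constant $r_0$. By Proposition~\ref{prop:sud}, the matrices $S_\sigma$ occurring in $\cT$ are covered by $\exp(C\eta^2m/r_0^2)$ balls of radius $r_0\sqrt m$, with centres among those matrices.

Let $u_\sigma=\Lambda^2Y_1^TS_\sigma/\norm{\Lambda Y_1^TS_\sigma}$ be the optimal $u$ for $J(\sigma,\cdot)$. By \eqref{eq:good},
\[
s_{\min}(u_\sigma)\ge c,\qquad\norm{u_\sigma-u_\tau}\le C\norm{S_\sigma-S_\tau}/\sqrt m .
\]
If $(\sigma,\Lambda w)\in\cT$ with $\norm w\le1$, then $w$ has inner product at least $1-C\eta^2$ with the unit vector along $\Lambda Y_1^TS_\sigma$. Hence $\norm{\Lambda w-u_\sigma}\le C\eta$.

Consider a ball with centre $S_\tau$, and let the columns of $O\in\R^{n\times d}$ be an orthonormal basis of the range of $u_\tau$. If $r_0$ and $b$ are small, then $s_{\min}(O^Tu)\ge c/2$ for all $(\sigma,u)\in\cT$ with $S_\sigma$ in this ball. Subdivide these pairs into polynomially many sets, on each of which $O^Tu$ varies by at most $1/m$.

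We have now covered $\cT$ by at most $e^{C\eta^2m}$ cells. Cell $j$ has a frame $O_j$ and a matrix $A_j$ with $\norm{A_j^{-1}}_\op\le C$, such that $\norm{O_j^Tu-A_j}\le1/m$ on the cell. Put $\tilde u=u+O_j(A_j-O_j^Tu)$, so that $O_j^T\tilde u=A_j$ exactly. Define
\[
F_j=\sup_{(\sigma,u)\in\text{cell }j}\{J(\sigma,u)+V(\sigma,\tilde u)\},\qquad\Psi=\frac1\lambda\log\sum_je^{\lambda F_j}.
\]
Replacing $u$ by $\tilde u$ changes $V$ by at most $\norm{Y_2}_\op/\sqrt m$. Therefore
\begin{equation}\label{eq:soft}
|\E'\Psi-\E'\max(J+V)|\le C\eta^2m/\lambda+o(m).
\end{equation}

\emph{Step 3: changing one row.} Fix $s$ and $i$. Let $(z,t)$ be row $i$ of $(Y_2,T)$, and give the other rows of $T$ the law $\pi^s$. Conditionally on the other rows,
\[
F_j=\max_a\{F_{ja}(z)+\inner t{Be_a}\},
\]
where $a$ ranges over the labels that point $i$ takes in cell $j$. Each $F_{ja}$ is convex and $C\eta$-Lipschitz. Let $\bar F_{ja}=\E_zF_{ja}$, and let $a_j$ maximise $\bar F_{ja}$. Put
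\[
L_j=F_{ja_j}(z)-\bar F_{ja_j}+\inner t{Be_{a_j}},\qquad N_j(z,t)=F_j-\bar F_{ja_j}-L_j\ge0 .
\]
Let $\langle\cdot\rangle$ be the average over $j$ with weights proportional to $\exp(\lambda\bar F_{ja_j})$. Then
\[
\Psi=\Psi_0+\frac1\lambda\log\langle e^{\lambda(L+N)}\rangle,\qquad\Psi_0=\frac1\lambda\log\sum_j\exp(\lambda\bar F_{ja_j}).
\]
Neither $\Psi_0$ nor the weights depend on $(z,t)$. Moreover,
\[
\Xi_j:=\frac{|L_j|+N_j}\eta\le\frac3\eta\Big(\max_a|F_{ja}-\bar F_{ja}|+b\norm t\Big)
\]
is uniformly sub-Gaussian, given the other rows.

Write $\norm\cdot_q=(\E'\langle|\cdot|^q\rangle)^{1/q}$. Let $N_j^\circ(z)=N_j(z,0)$ and $n_i=\norm{N^\circ}_1$. Interpolating between $L^1$ and $L^2$ gives
\[
\norm{N^\circ}_{20/19}\le C\epsilon_i,\qquad\text{where }\epsilon_i=n_i^{0.9}\eta^{0.1}.
\]
We compare $t\sim\pi^0$ with $t\sim\pi^1$ in three parts.

First, the function $t\mapsto\lambda^{-1}\log\langle e^{\lambda L}\rangle$ has third derivatives bounded by $C\lambda^2b^3$. The two laws have the same first two moments. So its two expectations differ by at most $C\lambda^2b^3$.

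Second, put $\zeta=\eta^{-1}(A_j^T)^{-1}B^Tt$, so that $\norm\zeta\le C(b/\eta)\norm t$. Since $O_j^T\tilde u=A_j$ on the cell, we have $F_{ja}(z+O_j\zeta)=F_{ja}(z)+\inner t{Be_a}$. Thus
\[
N_j(z,t)=N_j^\circ(z+O_j\zeta).
\]
For $\iota\in\{0,1\}$ and $t\sim\pi^\iota$, the density of $z+O_j\zeta$ relative to the law of $z$ is
\[
\ell_j^\iota(z)=\E_{t\sim\pi^\iota}\exp\big(\inner{O_j\zeta}z-\norm\zeta^2/2\big).
\]
Expand the exponential to second order in $\zeta$. The remainder has $L^{40}$ norm in $z$ at most $C\norm\zeta^3e^{C\norm\zeta^2}$. Since $b/\eta$ is small and the first two moments of $t$ agree,
\[
\norm{\ell^\iota}_{40}\le C,\qquad\norm{\ell^0-\ell^1}_{40}\le C(b/\eta)^3 .
\]
By H\"older's inequality, the two values of $\E'\langle N\rangle$ differ by at most $C\epsilon_i(b/\eta)^3$. H\"older's inequality with exponents $39/38$ and $39$ also gives $\norm N_{40/39}\le C\epsilon_i$ under either law.

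Third, by convexity, the difference
\[
\lambda^{-1}\log\langle e^{\lambda(L+N)}\rangle-\lambda^{-1}\log\langle e^{\lambda L}\rangle
\]
lies between the values of $\langle N\varrho\rangle$ for $\varrho=e^{\lambda L}/\langle e^{\lambda L}\rangle$ and for $\varrho=e^{\lambda(L+N)}/\langle e^{\lambda(L+N)}\rangle$. As $\lambda\eta\le1$, Jensen's inequality gives $|\log\varrho_j|\le\lambda\eta(\Xi_j+\log\langle e^\Xi\rangle)$ in both cases. Hence $|\varrho_j-1|\le\lambda\eta\,e^{\Xi_j}\langle e^\Xi\rangle$, and $\norm{\varrho-1}_{40}\le C\lambda\eta$. The displayed difference thus has mean $\E'\langle N\rangle+O(\lambda\eta\,\epsilon_i)$.

Altogether, changing the law of row $i$ from $\pi^0$ to $\pi^1$ changes $\E'\Psi$ by at most
\begin{equation}\label{eq:row}
C\lambda^2b^3+C\epsilon_i\big(\lambda\eta+(b/\eta)^3\big).
\end{equation}

\emph{Step 4: summing over rows.} Give every row of $T$ the law $\pi^s$. The function $\Psi$ is convex in $x=(Y_2,T)$. Let $x^{(i)}$ be $x$ with row $i$ set to zero. Jensen's inequality gives $\bar F_{ja}\ge F_{ja}(0)$, and so $\Psi_0\ge\Psi(x^{(i)})$. Applying it first in $t$ and then in $j$, and using $\E_zL_j=0$ at $t=0$, gives $\E'\Psi\ge\E'\Psi_0+n_i$. Hence $n_i\le\E'[\Psi(x)-\Psi(x^{(i)})]$.

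If $\partial\Psi$ is a subgradient at $x$, then
\[
\sum_i\big(\Psi(x)-\Psi(x^{(i)})\big)\le\inner{\partial\Psi}x\le\Psi(2x)-\Psi(x).
\]
We have $\E'\Psi(2x)\le\bar J+C\eta^2m$ and $\E'\Psi(x)\ge\Psi(0)\ge J_*$. By \eqref{eq:good}, $\sum_in_i\le C\eta^2m$. By concavity, $\sum_i\epsilon_i\le C\eta^{1.9}m$.

The derivative of $\E'\Psi$ in $s$ is the sum over $i$ of the one-row changes bounded in \eqref{eq:row}. Integrate over $s\in[0,1]$, use \eqref{eq:soft} at both endpoints, and average over $Y_1$. This gives
\begin{align*}
|\cG_{\pi^0}(B)-\cG_{\pi^1}(B)|
&\le Cm\Big(\frac{\eta^2}\lambda+\lambda^2b^3+\lambda\eta^{2.9}+\frac{b^3}{\eta^{1.1}}\Big)+o(m)\\
&=Cm\big(b^{2.1}+b^{2.4}+b^{2.31}+b^{2.01}\big)+o(m).
\end{align*}
Since $\cG_{\pi^1}(B)=\cG(\sqrt v\,B)$, the lemma follows.
\end{proof}

\end{document}
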